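# Constant, Logarithmic or Square-Root: The Depth of Selective State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models (SSMs) train in parallel because each layer is linear in its own state, and they rely on depth to make up for this restriction. We determine how much depth they need. For every real-analytic controlled differential equation (CDE), the least number of diagonal layers of fixed, sufficiently large width that reproduce its local solution on $T$ tokens is $\Theta(1)$, $\Theta(\log T)$ or $\Theta(\sqrt T)$. The Lie algebra of the vector fields decides which. Dense transition matrices lower the second rate to $\Theta(1)$ and leave the third unchanged. Both gaps also occur at fixed accuracy. Diagonal SSMs of width $N$ need depth $\Theta(\log T/\log N)$ to approximate any minimal non-solvable Linear CDE. Even dense SSMs need depth $\Theta(\sqrt{T/N})$, for $T\ge N^3$, to approximate one tanh neuron with gain above one. The lower bounds allow arbitrary continuous gates and exact real arithmetic, and use no complexity-theoretic assumption.

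## 1 Introduction

Models such as Mamba (Gu and Dao, 2023) and DeltaNet (Yang et al., 2024) replace the nonlinear update of a classical RNN by an affine update with input-dependent coefficients. Mamba also makes the transition matrix diagonal. Both choices speed up training, and both limit what one layer can compute.

Muca Cirone et al. (2024) described these layers as Linear CDEs. They proved that dense layers are universal, that diagonal layers are not, and that long enough chains of wide enough diagonal layers are universal again. Their theorems place no limit on size. In their state-tracking experiment, where the width is fixed, the depth that diagonal models need grows with the sequence length. This leaves open how fast it must grow, and how far dense layers in turn fall short of nonlinear recurrences.

**Contributions.** We answer both questions up to constant factors.

1. We classify all analytic CDEs by the depth needed to reproduce them (Thm. 4.1). Exactly three rates occur for diagonal layers, and exactly two for dense layers.
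2. We show that every minimal Linear CDE is either reproduced by a fixed diagonal stack or needs logarithmic depth even at constant accuracy (Thm. 4.2).
3. We show that for one tanh neuron the required depth jumps from $1$ to order $\sqrt T$ when the gain exceeds one, whatever the structure of the transition matrices (Thm. 4.3).

The appendices contain full proofs.

## 2 State-space Models

### 2.1 Stacks of linear recurrences

Tokens lie in $[-1,1]^d$, and a *word* is a finite sequence of tokens.

**Definition 2.1 (Stack).** A stack of depth $L$ and width $N$ has states $h^1_t,\dots,h^L_t\in\mathbb C^N$, with fixed initial values and updates
$$h^\ell_t=\Lambda^\ell_t\,h^\ell_{t-1}+\beta^\ell_t .$$
The gates $\Lambda_t^\ell\in\mathbb C^{N\times N}$ and $\beta_t^\ell\in\mathbb C^N$ are arbitrary continuous functions of $x_t,h^1_{t-1},\dots,h^{\ell-1}_{t-1}$. The output is a continuous function of $x_t,h^1_t,\dots,h^L_t$. All these functions may change with $t$. The stack is *diagonal* if every $\Lambda_t^\ell$ is diagonal. We say *dense* when no restriction is imposed.

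The current states of lower layers are continuous functions of the same arguments, so gates may read them too. The definition therefore allows token-wise MLPs of any size, residual connections and positional encodings. A short causal convolution costs one more diagonal layer, used as a cyclic buffer. The width counts all state coordinates of a layer.

S4, Mamba and gated linear attention are diagonal stacks. So are the chained CDEs of Muca Cirone et al. (2024, Prop. 4.5) on piecewise linear paths. DeltaNet is a dense stack.

### 2.2 Known limits of linear recurrences

Merrill et al. (2024) showed that log-precision diagonal SSMs cannot track non-solvable finite groups unless $\mathsf{TC}^0=\mathsf{NC}^1$. Shakerinava et al. (2026) and Rochau (2026) characterize unconditionally the finite groups that a fixed stack tracks at all lengths, under finite precision and under boundedness and continuity respectively.

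Closest to our setting, Heo et al. (2026) relate bounded depth to solvability of the Lie algebra for smooth simulation of linear targets, in the tradition of Krener (1977). They also give logarithmic upper bounds on depth. We claim no novelty for the principle that solvable systems have bounded depth, or for logarithmic-depth scans (Blelloch, 1990; Liu et al., 2023).

For dense layers, Merrill et al. (2026) separate linear from nonlinear RNNs under complexity assumptions. Zubić et al. (2026) use pointer chasing to show that composing lookup tables at precision $p$ needs depth $\Omega((T/N^2p)^{1/4})$. We share their idea of summarizing a block of tokens by an affine map. Zattra et al. (2026) separate state gating from input gating in scalar models.

To our knowledge, neither tight growth rates for these fixed targets nor a classification of the possible rates was known. Counting arguments do not apply here, since a real coordinate holds infinitely many bits.

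## 3 CDEs as Targets

Let $V_1,\dots,V_d$ be real-analytic vector fields near $y_0\in\mathbb R^n$, and consider
$$dY=\sum_{i=1}^d V_i(Y)\,dX^i,\qquad Y_0=y_0. \tag{1}$$
A word $w=x_1\cdots x_T$ stands for the piecewise linear path with increments $x_t$. We write $Y_t$ for the solution after $t$ tokens and $\varphi_w$ for the flow along $w$. The reversed word $\bar w=(-x_T)\cdots(-x_1)$ has flow $\varphi_w^{-1}$.

Let $\mathfrak g$ be the Lie algebra generated by the $V_i$. By Nagano (1966), $y_0$ lies on an analytic submanifold whose tangent spaces are $\mathfrak g(y)=\{V(y):V\in\mathfrak g\}$. Solutions stay on it. We restrict the fields to this submanifold, and so assume $\mathfrak g(y_0)=\mathbb R^n$.

**Definition 3.1.** Fix a small $r>0$. Let $D_{\rm diag}(T,N)$ be the least depth of a diagonal stack of width $N$ that outputs $Y_t$ at every $t\le T$, on every word with $\sum_t|x_t|\le r$. Define $D_{\rm dense}(T,N)$ likewise.

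The bound $r$ keeps solutions in the domain of the fields. It makes the lower bounds stronger and the upper bounds local.

**Definition 3.2 (Cascade).** Equation (1) is a *cascade* if there are analytic coordinates $y=(z^1,\dots,z^k)$ near $y_0$, and finite-dimensional Lie algebras $\mathfrak f_j$ of analytic vector fields in the block of variables $z^j$, with the following property. The $z^j$-component of each $V_i$ does not depend on $z^{>j}$, and belongs to $\mathfrak f_j$ for every fixed $z^{<j}$.

The algebra $\mathfrak g$ of a cascade may be infinite-dimensional.

## 4 The Depth of Selective SSMs

The constants $c,C>0$, and those implicit in $\asymp$, depend only on the target. They may change from line to line.

### 4.1 Characterization of the depth

**Theorem 4.1 (Trichotomy).** *For every analytic CDE there are $r_0>0$ and $N_0$ such that, for $0<r\le r_0$, $N\ge N_0$ and $T\ge N^3$, exactly one of the following rows applies.*

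| Target | $D_{\rm diag}(T,N)$ | $D_{\rm dense}(T,N)$ |
|---|---|---|
| $\mathfrak g$ is solvable | $\asymp 1$ | $\asymp1$ |
| a cascade with $\mathfrak g$ not solvable | $\asymp\log T/\log N$ | $\asymp 1$ |
| not a cascade | $\asymp\sqrt{T/N}$ | $\asymp\sqrt{T/N}$ |

*The estimates for $D_{\rm diag}$ hold for all $T\ge N$.*

Thus cascades are exactly the analytic CDEs that linear recurrences of bounded size can reproduce. No analytic CDE needs an intermediate depth such as $\log\log T$, $\log^2T$ or $T^{1/3}$.

### 4.2 Intuition on the trichotomy

The scalar equations
$$dY=dX^1+Y^p\,dX^2,\qquad p=1,2,3,$$
fall in the three rows in order.

For $p=1$ every word acts by an affine map, which a diagonal layer applies directly.

For $p=2$, a Riccati equation, every word acts by a Möbius map. Three numbers describe the map, but composing two of them is a matrix multiplication. A dense layer performs any number of these, whereas a diagonal layer can merge only $\mathrm{poly}(N)$ blocks.

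For $p=3$ the algebra contains every $y^k\partial_y$, and the maps produced by $m$ tokens form a family of dimension at least $m$. No bounded summary exists. Up to constants, the best strategy is to store raw tokens and replay them. The first $\ell$ layers can buffer about $\ell N$ tokens for layer $\ell+1$, and summing over $\ell$ gives $T\asymp NL^2$.

### 4.3 The diagonal case at fixed accuracy

We now allow all words of length $T$ and a constant error. Consider a Linear CDE with a linear readout,
$$dZ=\sum_i A_iZ\,dX^i,\qquad Z_0\in\mathbb R^n,\qquad Y=\Pi Z. \tag{2}$$
A term $B\,dX$ is absorbed by adding a constant coordinate. Call (2) *minimal* if no proper subspace invariant under all $A_i$ contains $Z_0$, and no nonzero one lies in $\ker\Pi$. Restricting and taking a quotient achieves this without changing $Y$.

**Theorem 4.2.** *Let (2) be minimal.*

1. *If the $A_i$ generate a solvable Lie algebra, a diagonal stack of depth $n$ and width $1$ is exact on all words.*
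2. *Otherwise there are $\varepsilon,C>0$, depending only on (2), such that for $T\ge(CN)^{2L}$ every diagonal stack of depth $L$ and width $N$ has error at least $\varepsilon$ on some word of length $T$.*
3. *In either case, for $N\ge2n^2$, some diagonal stack of depth $L$ and width $N$ is exact on all words of length $T<\lfloor N/n^2\rfloor^L$.*

For example, one dense layer of width $3$ tracks a unit vector under rotations about two axes. A diagonal model needs depth $\Theta(\log T/\log N)$ for this task, and at fixed depth $L$ it needs width $\Omega(T^{1/2L})$.

### 4.4 The dense case at fixed accuracy

Consider the single neuron
$$y_t=\tanh\big(\lambda(y_{t-1}+x_t)\big),\qquad y_0=0,\quad x_t\in[-1,1]. \tag{3}$$
For $\lambda>1$, let $y_*$ be the positive solution of $y=\tanh(\lambda y)$.

**Theorem 4.3.**

1. *If $0<\lambda\le1$, one diagonal layer approximates (3) to any given accuracy, with width independent of $T$.*
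2. *If $\lambda>1$ and $T\ge C(NL^2+N^2L)$, every dense stack of depth $L$ and width $N$ gives the same final output on two words with $y_T=y_*/2$ and $y_T=-y_*/2$. For diagonal stacks $T\ge CNL^2$ suffices.*
3. *Some diagonal stack of depth $L$ and width $N$ is exact for $T\le(N-1)L(L+1)/2$.*

Each Newton or quasi-Newton iteration in the parallel evaluation of a nonlinear RNN (Lim et al., 2024) is one layer of a stack. Gonzalez et al. (2025) relate the convergence of such solvers to Lyapunov exponents. Theorem 4.3 applies to every solver built from forward linear scans of fixed width with continuous coefficients: for $\lambda>1$, it needs $\Omega(\sqrt T)$ scans in the worst case.

### 4.5 Proof idea: connected families of inputs

We build connected families of words on which the target varies while the first few layers end in one state, and then gain one layer at a time. As in the theory of nonlinear widths (DeVore et al., 1989), topology replaces counting. A continuous map from an $m$-cube to $\mathbb R^{m-1}$ is constant on a connected set that crosses the cube.

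A diagonal layer combines blocks commutatively. We can therefore hide a variation in the odd-numbered blocks first and choose the even-numbered blocks afterwards. In a simple group, a commutator then exposes the hidden variation. This recalls Barrington (1989) and the interleaved products of Gowers and Viola (2015). Each layer multiplies the length by $O(N^2)$.

For the classification, we ask whether $\mathfrak g$ becomes finite-dimensional when restricted to some curve. If it never does, every hidden variation can be passed through layer $\ell$ at an additive cost of $O(N\ell+N^2)$ tokens. If it does, such curves span an invariant foliation, and one stage of a cascade splits off. This decomposition is in the spirit of Krohn and Rhodes (1965) and Guillemin (1968), and we prove it directly.

## 5 Conclusions

At fixed width, diagonal transitions cost logarithmic depth on every non-solvable cascade, and dense transitions remove this cost. On every analytic CDE that is not a cascade, linearity in the state costs depth $\sqrt T$, and no choice of transition structure avoids it.

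**Limitations.** Theorem 4.1 concerns exact, local reproduction. We prove fixed-accuracy lower bounds for Linear CDEs and for (3), but not for every nonlinear CDE. All bounds are worst-case and use continuous tokens and gates, so they do not cover finite alphabets or separate Boolean complexity classes. The upper bounds do not limit the size of the gates. The exponents $L$ and $2L$ in Theorem 4.2 leave a factor of two in the depth.

## A Tools

### A.1 Continua

A *continuum* is a nonempty compact connected set. We use three classical results.

- **Lebesgue's covering theorem** (Hurewicz and Wallman, 1941). If no point of $[0,1]^m$ lies in more than $m$ members of a finite open cover, then some member meets two opposite faces.
- **Boundary bumping** (Nadler, 1992, Ch. V). If $f$ is continuous on a continuum and $f(p)<\delta\le\max f$, then $\max f=\delta$ on some subcontinuum containing $p$.
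- **Poincaré–Miranda.** Let $F:[0,1]^s\to\mathbb R^s$ be continuous. If each $F_i$ is at most $\alpha$ on the face $t_i=0$ and at least $\alpha'$ on the face $t_i=1$, then the image of $F$ contains $[\alpha,\alpha']^s$.

**Lemma A.1 (Crossing).** *Let $\mathcal C_1,\dots,\mathcal C_m$ be continua in Euclidean spaces, with points $p_i,q_i\in\mathcal C_i$. Every continuous $F:\prod_i\mathcal C_i\to\mathbb R^{m-1}$ is constant on a continuum containing points $a,a'$ with $a_i=p_i$ and $a'_i=q_i$ for some $i$.*

*Proof.* Extend $F$ continuously to the ambient space. Given $\eta>0$, join $p_i$ to $q_i$ by a path $\gamma_i$ in the $\eta$-neighbourhood of $\mathcal C_i$, and put $\gamma=\gamma_1\times\dots\times\gamma_m$. Cover $\mathbb R^{m-1}$ by open sets of diameter at most $\eta$, with multiplicity at most $m$. Pull this cover back by $F\circ\gamma$, split its members into connected components, and take a finite subcover.

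By Lebesgue's theorem one member meets two opposite faces, say in direction $i$. The image of its closure under $\gamma$ is a continuum on which $F$ oscillates by at most $\eta$, and whose $i$-th projection contains $p_i$ and $q_i$. Let $\eta\to0$ along a sequence for which $i$ is fixed and these continua converge in the Hausdorff metric. The limit is the required continuum. ∎

### A.2 Accessibility

**Lemma A.2 (after Krener, 1974).** *If $\dim\mathfrak g(y)\ge m$, there are words of length $m$, with arbitrarily small tokens, at which the differential of $w\mapsto\varphi_w(y)$ has rank at least $m$.*

*Proof.* Suppose small words of length $j<m$ parametrize a $j$-dimensional submanifold near $y$. This holds for $j=0$. If every $V_i$ were tangent to it everywhere, so would be all of $\mathfrak g$, which is impossible near $y$. Choose a word at whose endpoint some $V_i$ is not tangent, and append the token $0$. At the new word the rank is at least $j+1$. ∎

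### A.3 Block summaries

A *position* is a time together with a state of the stack. A word $w$ read from a position acts on layer $\ell$ by
$$h^\ell\mapsto\Lambda^\ell(w)h^\ell+\beta^\ell(w).$$
The *summaries* $\Lambda^\ell(w),\beta^\ell(w)$ are continuous in $w$. They depend on the position only through the time and the layers below $\ell$.

Words of equal length *collide* if they lead to the same state in every layer. After any common nonempty suffix, colliding words give the same output. We use suffixes of zeros to reach length $T$.

## B Structure of Analytic CDEs

For a set $\mathcal C$ in the domain of the fields, define its *rank* as
$$\operatorname{rk}\mathcal C=\dim\{V|_{\mathcal C}:V\in\mathfrak g\}.$$
This is the supremum of the ranks of its finite subsets. Curves and submanifolds below are connected, embedded and analytic, so shrinking them does not change their rank. Call the CDE *free* if $n\ge1$ and no curve through $y_0$ has finite rank.

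Choose $E_1,\dots,E_n\in\mathfrak g$ forming a frame near $y_0$, and put $\sigma_s=e^{s_1E_1}\circ\dots\circ e^{s_nE_n}$. The map $s\mapsto\sigma_s(y_0)$ is a chart onto a connected neighbourhood $U$ of $y_0$.

**Lemma B.1.** *Let $\sigma$ be a composition of flows of elements of $\mathfrak g$, defined on $\mathcal C$.*

1. *We have $\operatorname{rk}\sigma(\mathcal C)=\operatorname{rk}\mathcal C$.*
2. *If $\operatorname{rk}\mathcal C<\infty$ and $V\in\mathfrak g$, the pull-back $\sigma^*V$ agrees on $\mathcal C$ with an element of $\mathfrak g$.*
3. *If the CDE is free, every uncountable subset of $U$ has infinite rank.*

*Proof.* First let $\mathcal C$ be finite and $E\in\mathfrak g$. The function $t\mapsto((e^{tE})^*V)|_{\mathcal C}$ is analytic, and its derivatives at $0$ are $(\operatorname{ad}_E^kV)|_{\mathcal C}$. It therefore takes values in $\mathfrak g|_{\mathcal C}$. Composing flows proves part 2 for finite sets. Applying this to $\sigma$ and $\sigma^{-1}$ and taking suprema proves part 1.

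For general $\mathcal C$ of finite rank, choose a finite $\mathcal C_0\subset\mathcal C$ of the same rank. For each $y\in\mathcal C$, some $V_y\in\mathfrak g$ agrees with $\sigma^*V$ on $\mathcal C_0\cup\{y\}$. The $V_y$ agree on $\mathcal C_0$, hence on $\mathcal C$. This proves part 2.

For part 3, suppose $\mathcal C\subset U$ is uncountable and has finite rank. Take a submanifold $M\subset U$ of least dimension containing uncountably many of its points. Then $\dim M\ge1$. The zero set of a nonzero analytic function on $M$ is covered by countably many hypersurfaces. By minimality, every field vanishing on $\mathcal C$ vanishes on $M$, so $\operatorname{rk}M<\infty$. A suitable $\sigma_s^{-1}$ moves a curve in $M$ to a finite-rank curve through $y_0$, contradicting freeness. ∎

**Proposition B.2 (Splitting off a stage).** *Suppose $n\ge1$ and the CDE is not free. Then there are analytic coordinates $(y',z)$ centred at $y_0$, with $\dim z\ge1$, in which every $V\in\mathfrak g$ has the form*
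$$V=V'(y')+Z_V(y'),\qquad Z_V(y')\in\mathfrak f .$$
*Here $V'$ is a vector field in $y'$ alone, and $\mathfrak f=\{V|_F:V\in\mathfrak g,\ V'(0)=0\}$ is a finite-dimensional Lie algebra of vector fields on $F=\{y'=0\}$.*

*Proof.* Let $F$ be a finite-rank submanifold through $y_0$ of the largest possible dimension $p\ge1$.

*Step 1: every finite-rank curve through $y_0$ is tangent to $F$ there.* Suppose the curve $\gamma(t)=\sigma_{s(t)}(y_0)$, with $s(0)=0$, is not. The submanifolds $F_t=\sigma_{s(t)}(F)$ then sweep out a submanifold $F^+$ of dimension $p+1$ near $y_0$. Each $F_t$ has finite rank. By analyticity there is $k(t)$ such that an element of $\mathfrak g$ with zero $k(t)$-jet at $\gamma(t)$ vanishes on $F_t$. Some value $k$ serves for uncountably many $t$.

Define
$$\mathfrak a_0=\{V\in\mathfrak g:V|_\gamma=0\},\qquad \mathfrak a_{j+1}=\{V\in\mathfrak a_j:[E_i,V]\in\mathfrak a_j\text{ for all }i\}.$$
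Each $\mathfrak a_j$ has finite codimension in $\mathfrak g$. Since $[E_i,V]=DV\,E_i-DE_i\,V$ and the $E_i$ form a frame, induction shows that elements of $\mathfrak a_j$ have zero $j$-jet at every point of $\gamma$. So $\mathfrak a_k$ vanishes on uncountably many $F_t$, and hence on $F^+$. Thus $F^+$ has finite rank, contradicting the choice of $p$.

*Step 2: an invariant foliation.* Let $\Delta_y$ be the span of the tangents at $y$ of finite-rank curves through $y$. By Step 1, $\Delta_{y_0}=T_{y_0}F$. By Lemma B.1, the flows of $\mathfrak g$ preserve $\Delta$, so $\dim\Delta_y=p$ on $U$.

Reorder the frame so that $E_1,\dots,E_{n-p}$ span a complement of $T_{y_0}F$. Write $\sigma_{y'}=\sigma_{(y',0)}$ for $y'\in\mathbb R^{n-p}$, and use the coordinates $(y',z)\mapsto\sigma_{y'}(z)$ with $z\in F$. The sets $\{y'=\text{const}\}$ have finite rank and dimension $p$, so their tangent spaces are $\Delta$. As $V$ preserves $\Delta$, its $y'$-component $V'$ depends only on $y'$.

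*Step 3: the remaining component.* As a vector field on $F$,
$$Z_V(y')=\sigma_{y'}^*V-\sum_i V'^{\,i}(y')\,(D\sigma_{y'})^{-1}\partial_{y'_i}\sigma_{y'} .$$
Each field in the sum is a pull-back of $E_i$ by a composition of flows. By Lemma B.1, $Z_V(y')$ agrees on $F$ with an element of $\mathfrak g$. It is tangent to $F$, so it lies in $\mathfrak f$. Finally, $\dim\mathfrak f\le\operatorname{rk}F<\infty$. ∎

The fields $V'_i$ define a CDE of smaller dimension, whose Lie algebra is a quotient of $\mathfrak g$ and again spans the tangent space. We apply the proposition to it and continue while possible. We call all these CDEs, including (1), the *factors* of (1).

**Corollary B.3.** *Either some factor is free, or this procedure presents (1) as a cascade. If $\mathfrak g$ is solvable, no factor is free. In the cascade case, $\mathfrak g$ is solvable if and only if all the resulting algebras $\mathfrak f_j$ are.*

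*Proof.* The dimension drops at each step, which gives the first claim.

A nonzero solvable algebra has a nonzero element $E$ in an abelian ideal. Then $[E,[E,V]]=0$, so $(e^{tE})^*V=V+t[E,V]$ for every $V$. Each trajectory of $E$ thus has rank at most $2n$. Nonconstant trajectories exist in $U$, so Lemma B.1(3) excludes freeness. The same argument applies to every factor.

Each $\mathfrak f_j$ is a quotient of a subalgebra of $\mathfrak g$. Conversely, the kernel of $V\mapsto V'$ embeds in the algebra of $\mathfrak f$-valued functions of $y'$, which is solvable when $\mathfrak f$ is. Induction gives the last claim. ∎

## C Upper Bounds

The gates below are specified on compact sets and extended continuously. A diagonal layer can hold a coordinate, using $\Lambda=1,\beta=0$, or overwrite it, using $\Lambda=0$.

**Lemma C.1.** *For small $r$, a cascade is reproduced at all lengths by a dense stack of bounded depth and width. If all $\mathfrak f_j$ are solvable, the stack can be diagonal.*

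*Proof.* By Ado's theorem and Lie's second theorem, $\mathfrak f_j$ is the algebra of generators of an infinitesimally faithful local action of a connected matrix group $G_j$. Let $A_i(z^{<j})$ be the matrix corresponding to the $z^j$-component of $V_i$. Then $z^j_t=g_t\cdot z^j_0$, where
$$dg=\sum_iA_i(z^{<j})\,g\,dX^i,\qquad g_0=I. \tag{4}$$
For small $r$, $g$ stays where the action is defined. Over one token, $g_t=M_tg_{t-1}$ with $M_t$ a continuous function of $(x_t,z^{<j}_{t-1})$. So each stage is one dense layer.

If $\mathfrak f_j$ is solvable, Lie's triangularization theorem makes all $M_t$ upper triangular in one complex basis. Each row of $g_t$ is then a scalar multiple of its previous value plus a function of the rows below it. Use one diagonal layer per row, starting from the last. ∎

**Lemma C.2 (Scan).** *Let $q\ge2$. For $t<q^L$, a recurrence $g_t=M_tg_{t-1}$ of $s\times s$ matrices can be replaced by $L$ diagonal layers of width $qs^2$.*

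*Proof.* Each layer has $q$ matrix slots, written cyclically. When $q^{\ell-1}$ divides $t$, layer $\ell$ stores $M_t\cdots M_{t-q^{\ell-1}+1}$. For $\ell>1$ this is the product of the current slots of layer $\ell-1$. If $t=\sum_\ell e_\ell q^{\ell-1}$ in base $q$, then $M_t\cdots M_1$ is the ordered product, over $\ell$, of the last $e_\ell$ matrices stored by layer $\ell$. ∎

**Lemma C.3 (Replay).** *Any continuous recurrence $Y_t=f(Y_{t-1},x_t)$ in $\mathbb R^n$ is reproduced by a diagonal stack of depth $L$ and width $n+sd$ for $T\le sL(L+1)/2$.*

*Proof.* Give each layer one register for a value of $Y$ and $s$ token slots. The register of layer $1$ holds $Y_0$. Divide time into epochs, with epoch $\ell$ of length $\ell s$. During epoch $\ell$, write the tokens into the slots of layers $1,\dots,\ell$. The register of layer $\ell$ holds the value of $Y$ at the start of this epoch, so $Y_t$ is a continuous function of the first $\ell$ layers. At the last step of the epoch, layer $\ell+1$ writes this value into its register. ∎

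These constructions prove parts 1 and 3 of Theorem 4.2, and part 3 of Theorem 4.3.

## D Square-Root Lower Bounds

Put $m_\ell=2N(\ell+N)+1$ for dense stacks and $m_\ell=2N(\ell+1)+1$ for diagonal stacks.

**Lemma D.1 (Gaining a layer).** *Let $P$ be a set of words of one length, all leading to the same state in the first $\ell-1$ layers. Let $w_\theta$ be words of one length, depending continuously on $\theta\in[0,1]^{m_\ell}$. There is a continuum $\Gamma$, meeting two opposite faces of the cube, such that for each $p\in P$ the words $pw_\theta$, $\theta\in\Gamma$, lead to the same state in the first $\ell$ layers.*

*Proof.* Let $F(\theta)$ consist of the final states of the first $\ell-1$ layers, together with $\Lambda^\ell(w_\theta)$ and $\beta^\ell(w_\theta)$. It does not depend on $p$, and it has $m_\ell-1$ real coordinates. Apply Lemma A.1. ∎

The prefix $p$ can therefore be chosen after $\Gamma$ is known.

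### D.1 Free factors

**Proposition D.2.** *Suppose (1) has a free factor and $r$ is small. A stack that reproduces (1) at length $T$ satisfies $T\le1+\sum_{\ell\le L}m_\ell$.*

*Proof.* The state of a factor is a function of $Y$, so we may assume (1) itself is free. Suppose $T$ is larger than stated, and use only tokens of size at most $r/T$. All states then lie in $U$.

We construct continua $P_\ell$ of words of length $1+m_1+\dots+m_\ell$, on which the final state of the first $\ell$ layers is constant and the final value of $Y$ is not. For $P_0$ take a small ball of single tokens. This works because some $V_i(y_0)\ne0$.

Given $P_{\ell-1}$, its set of endpoints is a continuum with more than one point. By Lemma B.1(3), it contains a finite set $\{y^1,\dots,y^k\}$ of rank at least $m_\ell$. Apply Lemma A.2 to $k$ copies of the CDE driven by the same input. This gives a cube of small words $w_\theta$ of length $m_\ell$ for which
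$$[0,1]^{m_\ell}\ni\theta\mapsto\big(\varphi_{w_\theta}(y^1),\dots,\varphi_{w_\theta}(y^k)\big)$$
is injective. Take $\Gamma$ from Lemma D.1. Some $\varphi_{w_\theta}(y^i)$ is nonconstant on $\Gamma$. Choose $p\in P_{\ell-1}$ ending at $y^i$, and set $P_\ell=\{pw_\theta:\theta\in\Gamma\}$.

The words of $P_L$ collide, but $Y$ is not constant on them. Padding with zeros gives a contradiction. ∎

### D.2 The tanh neuron

Let $f(y)=\tanh(\lambda y)$, and let $\varphi_w$ now denote the action of a word under (3).

**Lemma D.3.** *Let $\lambda>1$. For every $m$ there are points $y^1,\dots,y^m\in[0,y_*/2]$ and a continuous family of words $w_\theta$, $\theta\in[0,1]^m$, of one length at most $Cm$, such that*
$$\max_i|\varphi_{w_\theta}(y^i)-\varphi_{w_{\theta'}}(y^i)|\ge e^{-Cm}\|\theta-\theta'\|_\infty .$$

*Proof.* Put $\mu=f'(y_*)$. With $a=\lambda y_*$ we have $\lambda\mu=(a/\sinh a)^2<1$. Fix a two-sided orbit $u_{s+1}=f(u_s)$ in $(0,y_*)$. Both fixed points are hyperbolic, so $u_s\asymp\lambda^s$ as $s\to-\infty$, and $y_*-u_s=O(\mu^s)$ as $s\to+\infty$.

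Define $K(0)=1$ and $K(s+1)=K(s)/f'(u_s)$ for $s\in\mathbb Z$. Then $K(s)\asymp\lambda^{-s}$ at $-\infty$ and $K(s)=O(\mu^{-s})$ at $+\infty$. Let $\mathsf S$ be the shift $\mathsf SK(s)=K(s+1)$. Since $f'(u_s)=\lambda(1-u_{s+1}^2)$,
$$(\mathsf S-\lambda^{-1})K(s)=K(s+1)\,u_{s+1}^2\asymp\lambda^s\qquad(s\to-\infty),$$
$$(\mathsf S-\mu^{-1})K(s)=K(s+1)\big(1-f'(u_s)/\mu\big)=O(1)\qquad(s\to+\infty).$$
Hence
$$H(s):=(\mathsf S-\lambda^{-1})(\mathsf S-\mu^{-1})K(s)=\sum_{e=0}^2c_eK(s+e)$$
is $O(\lambda^s)$ at $-\infty$ and $O(1)$ at $+\infty$. If $H$ vanished identically, $(\mathsf S-\lambda^{-1})K$ would be a multiple of $\mu^{-s}$. This is impossible because $\lambda\mu\ne1$.

Reindex the orbit so that $H(0)\neq0$. The sequence $\tilde H(s)=\lambda^{-s/2}H(s)$ decays exponentially in both directions. Fix $q\ge3$ so large that $u_{-q}\le y_*/2$ and
$$\sum_{j\ne0}|\tilde H(qj)|\le|\tilde H(0)|/2 .$$

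Set $y^i=u_{-qi}$. For small $\xi\in\mathbb R^m$, take the word $x_0\cdots x_{k-1}$ of length $k=q(m+1)$ with $x_{qj+e}=c_e\xi_j$ for $1\le j\le m$ and $0\le e\le2$, and all other tokens zero. Let $\Phi_i(\xi)$ be its endpoint from $y^i$. By the chain rule,
$$\frac{\partial\Phi_i}{\partial\xi_j}(0)=\frac{H(q(j-i))}{K(k-qi)}=\frac{\lambda^{-qi/2}}{K(k-qi)}\;\tilde H(q(j-i))\;\lambda^{qj/2}.$$
The middle matrix is diagonally dominant, and the outer factors lie between $e^{-Cm}$ and $e^{Cm}$. So $\|D\Phi(0)^{-1}\|_\infty\le e^{Cm}$.

The second derivatives of $\Phi$ are at most $e^{Cm}$, because $f'$ and $f''$ are bounded. For $C'$ large, therefore, $\|D\Phi(0)^{-1}D\Phi(\xi)-I\|_\infty\le1/2$ on $[0,e^{-C'm}]^m$, and all tokens lie in $[-1,1]$. Taking $\xi=e^{-C'm}\theta$ proves the lemma. ∎

**Proof of Theorem 4.3.** For part 2, put $J=[-y_*/2,y_*/2]$. We construct sets $P_\ell$ of words of one length, which lead to one state in the first $\ell$ layers and whose endpoints cover $J$. The set of single tokens serves as $P_0$.

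Given $P_{\ell-1}$, apply Lemma D.1 to the family in Lemma D.3 with $m=m_\ell$. Since $\Gamma$ meets opposite faces, for some $i$ the interval $\{\varphi_{w_\theta}(y^i):\theta\in\Gamma\}$ has length at least $e^{-Cm}$. Choose $p\in P_{\ell-1}$ ending at $y^i$. To all words $pw_\theta$, $\theta\in\Gamma$, append the negative of the midpoint of this interval, followed by zeros. The first of these tokens centres the interval at $0$. As $f$ is odd and $f(y)\ge(1+c)y$ on $[0,y_*/2]$, after $O(m)$ zeros the interval contains $J$. This defines $P_\ell$.

The words of $P_L$ collide and have length at most $C\sum_\ell m_\ell$. Their endpoints cover $J$, and still do so after further zeros. This proves part 2.

For part 1, when $\lambda\le1$ we have $|f(a)-f(b)|\le2\tanh(|a-b|/2)$. The iterates of $s\mapsto2\tanh(s/2)$ tend to zero. So a bounded number of recent tokens determines $y_t$ to any given accuracy, and one diagonal layer can store them. Part 3 is Lemma C.3. ∎

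## E Logarithmic Lower Bounds

Throughout this appendix the stack is diagonal and $m=2N+1$.

### E.1 Levels and interleaving

List the summaries, each an element of $\mathbb C^N$, in the order
$$(\Theta_1,\dots,\Theta_{2L})=(\Lambda^1,\beta^1,\dots,\Lambda^L,\beta^L).$$
A *family* is a continuum of words of one length, attached to a position. It has *level* $j$ if $\Theta_1,\dots,\Theta_j$ are constant on it. Single words have every level, and the words of a level-$2L$ family collide.

To *concatenate* families, attach each to the position reached by one choice of words from the preceding families, and then allow all choices.

**Lemma E.1.** *A concatenation of level-$j$ families has level $j$. If $j<2L$, then on this concatenation $\Theta_{j+1}(w_1\cdots w_k)$ is a coordinatewise product ($j$ even) or a sum ($j$ odd) of continuous functions $f_i(w_i)\in\mathbb C^N$.*

*Proof.* Let $\ell=\lfloor j/2\rfloor$. By induction along the concatenation, the first $\ell$ layers enter each block in a state independent of the earlier choices. So the summaries of each block for layers up to $\ell+1$ depend only on its own word. In each layer they compose by
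$$\Lambda=\prod_i\Lambda_i,\qquad\beta=\sum_i\Big(\prod_{i'>i}\Lambda_{i'}\Big)\beta_i .$$
Both claims follow, since for odd $j$ the factors $\Lambda_i$ of layer $\ell+1$ are constant. ∎

**Lemma E.2 (Interleaving).** *Let $\mathcal B_0\mathcal A_1\mathcal B_1\cdots\mathcal A_m\mathcal B_m$ be a concatenation of level-$j$ families, with $j<2L$ and marked words $p_i,q_i\in\mathcal A_i$. There is a continuum $\Gamma\subset\prod_i\mathcal A_i$ such that:*

1. *it contains points $a,a'$ with $a_i=p_i$ and $a'_i=q_i$ for some $i$;*
2. *for every choice of $b_i\in\mathcal B_i$, the family $\{b_0w_\theta:\theta\in\Gamma\}$ has level $j+1$, where $w_\theta=\theta_1b_1\cdots\theta_mb_m$.*

*Proof.* Apply Lemma A.1 to the product or sum of those functions in Lemma E.1 that belong to the $\mathcal A_i$. It takes values in $\mathbb C^N=\mathbb R^{m-1}$. ∎

In the next two subsections, $S$ is a connected Lie group with simple Lie algebra $\mathfrak s$. Tokens range over a closed ball around $0$ in $\mathfrak s$, and
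$$g(u_1\cdots u_T)=e^{u_1}\cdots e^{u_T}.$$
The *image* of a family is its image under $g$.

In the setting of Lemma E.2, fix a base point $\theta_0\in\Gamma$ and append the reverse of $b_0w_{\theta_0}$ to every word. This doubles the length and gives a level-$(j+1)$ family with image
$$\{g(b_0)\,\gamma_\theta\,g(b_0)^{-1}:\theta\in\Gamma\},\qquad\gamma_\theta=g(w_\theta)g(w_{\theta_0})^{-1}. \tag{5}$$
This image contains $I$, and $b_0$ may be chosen after $\gamma$ is known.

### E.2 Arbitrarily small tokens

Let $\mathscr E$ be the linear span of $\operatorname{Ad}S$ in $\operatorname{End}(\mathfrak s)$. Call a family *spanning* if the maps $\operatorname{Ad}g(w)$ span $\mathscr E$.

**Proposition E.3.** *At every position there is a spanning family of level $2L$ and length at most $(CN)^{2L}$. The constant $C$ does not depend on the radius of the token ball.*

*Proof.* We may replace $S$ by $\operatorname{Ad}S$, which has trivial centre. The ball of single tokens is spanning, by analyticity. Suppose every position has a spanning family of level $j$ and length at most $K$. We prove the same for level $j+1$ and length $CNK$.

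*Step 1: a nonconstant image.* Apply Lemma E.2 to spanning families, marked so that $g(p_i)\ne g(q_i)$. Let $l$ be the first index with $D:=g(a_l)^{-1}g(a'_l)\ne I$.

Suppose $g(w_a)=g(w_{a'})$ for all choices of the $b_i$. Fix all of them except $b_l$ and cancel the common prefix. This gives $D\,g(b_l)=g(b_l)D'$ with $D'$ independent of $b_l$. As $\mathcal B_l$ is spanning, $DX=XD'$ for all $X\in\mathscr E$. Taking $X=I$ gives $D'=D$, so $D$ is central, a contradiction. Thus we can choose $b_1,\dots,b_m$ so that $\gamma$ in (5) is nonconstant.

*Step 2: enlarging the span.* Suppose the image of a level-$(j+1)$ family spans a subspace $M\ne\mathscr E$. The closed subgroup $H=\{g\in S:Mg=M\}$ is proper, because $M$ contains an element of $S$. So its Lie algebra $\mathfrak h$ is proper.

Carry out Step 1 at the end of this family. The continuum $\{\gamma_\theta\}$ contains $I$ and other points. It therefore contains a sequence $e^{v_k}$ with $0\ne v_k\to0$ and $v_k/|v_k|\to v$. If the set (5) lies in $H$, then $\operatorname{Ad}g(b_0)v\in\mathfrak h$. This cannot hold for every $b_0\in\mathcal B_0$, since these vectors span the nonzero ideal $\mathscr Ev=\mathfrak s$.

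So for some $b_0$ the set (5) contains $I$ and an element outside $H$. Appending this family strictly enlarges $M$. Starting from the empty word, at most $(\dim\mathfrak s)^2$ such steps give a spanning family. Each step adds length at most $2(2m+1)K$. ∎

### E.3 Constant separation

Give $S$ a left-invariant Riemannian metric. Let $|g|$ be the distance from $I$ to $g$, and put $B_\rho=\{|g|\le\rho\}$. Then $|g^{-1}|=|g|$ and $B_\rho B_{\rho'}=B_{\rho+\rho'}$. Fix a small $\rho>0$ such that single tokens cover $B_\rho$, and $I$ is the only central element of $B_{3\rho}$. Call a family *covering* if its image contains $B_\rho$.

**Proposition E.4.** *At every position there is a covering family of level $2L$ and length at most $(CN)^{2L}$, where $C$ depends only on $S$, the metric and $\rho$.*

*Proof.* Single tokens give level $0$. Suppose every position has a covering family of level $j$ and length at most $K$. We again pass to level $j+1$ and length $CNK$.

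*Step 1: a variation of constant size.* There is $c>0$ such that
$$\max_{k\in B_\rho}|DkD^{-1}Ek^{-1}|\ge c\qquad\text{whenever }E\in S,\ \ \rho/2\le|D|\le3\rho. \tag{6}$$
Indeed, suppose the maximum tends to zero along a sequence. Taking $k=I$ shows $E\to I$. A limit point of the $D$ then commutes with $B_\rho$, so it is central. This contradicts the choice of $\rho$.

By boundary bumping, choose level-$j$ families $\mathcal A_i$ with image in $B_\rho$, marked so that $g(p_i)=I$ and $|g(q_i)|=\rho$. Let each $\mathcal B_i$ be a concatenation of two covering families. Apply Lemma E.2, and define
$$D_0=I,\qquad D_l=D_{l-1}\,g(a'_l)g(a_l)^{-1}.$$
Every increment has size at most $2\rho$, and one has size exactly $\rho$. So there is a first $l$ with $|D_l|\ge\rho/2$, and it satisfies $|D_l|\le3\rho$.

Choose $g(b_i)=g(a_i)^{-1}$ for $1\le i\le m$, $i\neq l$, and $g(b_l)=g(a_l)^{-1}k$ with $k\in B_\rho$. With base point $a$ we get
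$$\gamma_{a'}=D_l\,k\,D_l^{-1}D_m\,k^{-1}.$$
By (6), some $k$ gives $|\gamma_{a'}|\ge c$.

*Step 2: choosing its direction.* Let $\delta\le c$ be small. By boundary bumping, shrink $\Gamma$ around $a$ so that $\max|\gamma_\theta|=\delta$. Say the maximum is attained at $\gamma_{a''}=e^v$, where $\delta\le|v|\le C\delta$.

For unit vectors $\nu,v'\in\mathfrak s$, the analytic function $k\mapsto\langle\nu,\operatorname{Ad}(k)v'\rangle$ does not vanish identically on $B_\rho$, because $\mathfrak s$ is simple. By compactness, the maximum of its modulus is at least some $\kappa>0$ independent of $\nu,v'$. In (5) we may take any $g(b_0)\in B_\rho$, and changing the base point from $a$ to $a''$ replaces $v$ by $-v$. We have shown:

> $(*)$ For every position, every small $\delta$ and every unit $\nu\in\mathfrak s$, there is a level-$(j+1)$ family of length at most $CNK$ whose image lies in $B_{C\delta}$ and contains both $I$ and some $e^u$ with $|u|\le C\delta$ and $\langle\nu,u\rangle\ge\kappa\delta$.

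*Step 3: following an arc.* Let $e_1,\dots,e_s$ be an orthonormal basis of $\mathfrak s$. Fix a small $\sigma>0$ such that $\Psi(t)=e^{t_1e_1}\cdots e^{t_se_s}$ is a diffeomorphism on a neighbourhood of $[0,\sigma]^s$. Then fix $\eta$ small in terms of $\sigma$, and $\delta$ small in terms of $\eta$. None of these depends on $N$, $K$ or the stack.

Suppose $\eta/4\le\operatorname{dist}(g,g_*)\le\eta$. The distance to $g_*$ is smooth near $g$ and has unit gradient. So for a suitable unit $\nu$ and all small $u$,
$$\operatorname{dist}(ge^u,g_*)\le\operatorname{dist}(g,g_*)-\langle\nu,u\rangle+C_\eta|u|^2 .$$
One family from $(*)$ therefore lowers this distance by at least $\kappa\delta/2$.

Fix $i$, and place targets $g_*$ along the arc $\{e^{te_i}:0\le t\le\sigma\}$ at spacing at most $\eta/2$. Starting from $I$, approach each in turn to within $\eta/4$. This uses a bounded number of families from $(*)$.

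In their concatenation, keep those words in which one block is arbitrary, all earlier blocks use their chosen word with image $e^u$, and all later blocks use their chosen word with image $I$. These words form a chain of overlapping continua, hence a family. Its image $\mathcal C_i$ lies within $\eta$ of the arc, and contains $I$ and a point $g_i^+$ within $\eta$ of $e^{\sigma e_i}$.

*Step 4: covering a ball.* Concatenate such families for $i=1,\dots,s$. Join $I$ to $g_i^+$ by a path in an arbitrarily small neighbourhood of $\mathcal C_i$, and let $g_i$ range over this path. The $i$-th coordinate of $\Psi^{-1}(g_1\cdots g_s)$ is at most $C\eta$ when $g_i=I$, and at least $\sigma-C\eta$ when $g_i=g_i^+$. We may assume $C\eta\le\sigma/4$.

By Poincaré–Miranda, the products cover $\Psi([\sigma/4,3\sigma/4]^s)$. Shrinking the neighbourhoods and using compactness, so does $\mathcal C_1\cdots\mathcal C_s$. Appending one fixed word of bounded length moves the centre of this set to $I$. The image then contains a fixed ball $B_{\rho'}$. A concatenation of $\lceil\rho/\rho'\rceil$ such families is covering, has level $j+1$, and has length at most $CNK$. ∎

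### E.4 From group words to CDEs

**Lemma E.5.** *Let $G$ be a connected matrix group, and consider*
$$dy'=\sum_iV'_i(y')\,dX^i,\qquad dg=\sum_iA_i(y')\,g\,dX^i,\qquad g\in G.$$
*Suppose the Lie algebra of this system spans the tangent space at $(0,I)$, of dimension $k$. For any bound on the token size, there are words $\omega(u)$ of length $2k$ that obey this bound and take $(0,I)$ to $(0,e^{-u})$. They depend continuously on $u$ in some ball around $0$ in the Lie algebra of $G$.*

*Proof.* By Lemma A.2, the endpoint map is a submersion at some small word $w_0$ of length $k$. So $w\mapsto\varphi_{w\bar w_0}(0,I)$ is a submersion at $w_0$, with value $(0,I)$. Evaluate a local right inverse at $(0,e^{-u})$ and append $\bar w_0$. ∎

By right invariance, $\omega(u_1)\cdots\omega(u_T)$ takes $(0,I)$ to $(0,g(u_1\cdots u_T)^{-1})$. A diagonal stack reading these blocks is a diagonal stack in the tokens $u_t$, with the same depth and width.

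**Proof of Theorem 4.2(2).** Let $G$ be the connected group generated by the $e^{tA_i}$. Every element of $G$ is the flow of a word. By Levi's theorem, the Lie algebra of $G$ contains a simple subalgebra $\mathfrak s$. Fix $0\ne v\in\mathfrak s$.

By minimality, the vectors $gZ_0$ span $\mathbb R^n$ and the maps $\Pi g$ have no common kernel. Hence $\Pi g_2vg_1Z_0\ne0$ for some $g_1,g_2\in G$. The map $g\mapsto\Pi g_2g^{-1}g_1Z_0$ is therefore nonconstant on the ball $B_\rho$ of the subgroup with Lie algebra $\mathfrak s$. Let $2\varepsilon$ be the diameter of its image.

Read a fixed word for $g_1$. Then read the family of Proposition E.4, encoded by Lemma E.5 with no variable $y'$. Finish with a fixed word for $g_2$ and at least one zero. After enlarging $C$, the length can be any $T\ge(CN)^{2L}$. All these words give the same output, while two of their targets are $2\varepsilon$ apart. ∎

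**Proposition E.6.** *Suppose Proposition B.2, applied to a factor of (1), gives a non-solvable algebra $\mathfrak f$. Then a diagonal stack that reproduces (1) at length $T$ satisfies $T\le(CN)^{2L}$.*

*Proof.* Let $G$ act locally on $F$ with algebra $\mathfrak f$, as in Lemma C.1, and let $z_0$ be the initial point. The action is locally transitive, because the algebra of the factor spans the tangent space. By Levi's theorem, $\mathfrak f$ has a simple subalgebra $\mathfrak s$. Its fields do not all vanish in a neighbourhood of $z_0$. After a conjugation we may therefore assume that $\mathfrak s_0=\{v\in\mathfrak s:v(z_0)=0\}$ is proper.

Lift each field $V=V'+Z_V(y')$ to the variables $(y',g)$ as in (4). The lift preserves brackets. At $(0,I)$ the values $V'(0)$ are arbitrary, and the fields with $V'(0)=0$ supply all of $\mathfrak f$. So Lemma E.5 applies, with tokens of size at most $r/T$ and a block length independent of $T$. Restrict $u$ to a ball in $\mathfrak s$ so small that products of $2T$ factors $e^u$ stay close to $I$.

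Suppose $T>(CN)^{2L}$ with $C$ large. Proposition E.3 gives a spanning family of colliding words whose encodings are shorter than $T$. As the stack is exact, $g(w)^{-1}\cdot z_0$ is constant on this family.

Fix one of its words $w_0$. The elements $g(w)g(w_0)^{-1}$ are close to $I$ and fix $z_0$, so they lie in $\exp\mathfrak s_0$. Their adjoints span $\mathscr E$ and preserve $\mathfrak s_0$. Thus $\mathfrak s_0$ is a proper ideal of $\mathfrak s$, and so it is zero. Then $g(w)$ is constant, which contradicts spanning. ∎

## F Proof of Theorem 4.1

Apply Corollary B.3.

Suppose first that some factor is free. Then $\mathfrak g$ is not solvable. Proposition D.2 gives $T\le CNL^2$ for diagonal stacks and $T\le C(NL^2+N^2L)$ for dense stacks. Hence $L\ge c\sqrt{T/N}$, where the dense case uses $T\ge N^3$. Lemma C.3 gives the matching upper bound for $T\ge N$. Since the depth is unbounded, Lemma C.1 shows that (1) is not a cascade in any coordinates. This is the third row.

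Otherwise (1) is a cascade, and $D_{\rm dense}$ is bounded by Lemma C.1. If $\mathfrak g$ is solvable, so is every $\mathfrak f_j$, and the same lemma bounds $D_{\rm diag}$. This is the first row.

If $\mathfrak g$ is not solvable, then neither is some $\mathfrak f_j$. Proposition E.6 gives $D_{\rm diag}\ge c\log T/\log N$. Applying Lemma C.2 to each stage of the cascade gives the matching upper bound for $T\ge N\ge N_0$. This is the second row. ∎
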